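\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite,algorithm,algorithmicx}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\mr}{\operatorname{mr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{A Necessary and Sufficient Minrank Condition for Distributed Estimation under Feedback with Arbitrarily Slow Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a sensor network can estimate the parameter of a linear stochastic regression under unknown feedback laws, with no assumption on the rate of excitation. The network is connected, and the noises are martingale differences with bounded conditional variances. Two things are known: a directed graph specifying whose noise may affect whose regressors, and, for each sensor, a subspace outside which every direction receives infinite excitation. We prove that an estimator consistent for all such systems exists if and only if the minranks of the induced subgraphs satisfy a Hall-type inequality. When the smallest information eigenvalue diverges at every sensor, the inequality says that the parameter dimension is at most the real minrank of the graph, the quantity that governs linear index coding. If the inequality holds, a distributed algorithm is strongly consistent however slow the excitation is, and the controllers may also use its estimates. If it fails, no estimator is consistent for all such systems, even centrally and with Gaussian noise. For a jointly excited network, failure occurs with excitation exceeding any prescribed multiple of the Lai--Wei logarithm. Under a stronger rank condition, with every sensor fully excited, a closed-form estimator attains the fixed-design order of mean square error.
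\end{abstract}

\section{Introduction}

Sensor networks are often used to identify systems that run in closed loop. The regressors then depend on past noise, and a basic question is how much excitation is needed. For deterministic regressors, least squares (LS) is strongly consistent as soon as the smallest eigenvalue of the information matrix diverges \cite{LRW}. For feedback regressors, Lai and Wei \cite{LW} proved consistency when this eigenvalue grows faster than the logarithm of the largest one, and they showed by an example that LS can fail at the logarithmic rate. Their result underlies much of stochastic adaptive control \cite{CG}.

Xie, Zhang and Guo \cite{XZG} carried this theory over to networks. Their diffusion LS converges under the cooperative condition
\begin{equation}\label{LWcond}
\log r_t=o\Big(\lambda_{\min}\Big\{\sum_{i=1}^n R_{t,i}\Big\}\Big),
\end{equation}
written here without initial values and communication delay. The matrix $R_{t,i}$ is the information matrix of sensor $i$, and $r_t$ is the total regressor energy. They regard (\ref{LWcond}) as the weakest possible condition, since it is the Lai--Wei condition when $n=1$. Growth conditions of this kind are also used in recent extensions to models of increasing dimension \cite{GXLZ,GL} and to binary observations \cite{GZ}. For diffusion of the estimates alone, even divergence of every local smallest eigenvalue is insufficient \cite{LL}.

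The argument for optimality of (\ref{LWcond}) concerns one estimator and one feedback loop. A network has more structure. Its loops may form a cascade or a ring, and a disturbance at one node need not reach every other node. This raises a question about all estimators: \emph{in which networks is the logarithm really needed?}

Related work addresses parts of this picture. Finite-sample lower bounds for a single adaptive data stream are given in \cite{Kha,Lat,Lin}. Tu, Frostig and Soltanolkotabi \cite{Tu} show that independent, identically distributed trajectories behave like independent samples once their number is of the order of the dimension, under a small-ball assumption. Mikusheva, S{\o}lvsten and Jing \cite{MSJ} encode by a zero--one matrix which errors are uncorrelated with which regressors, and use it to build internal instruments for data with many clusters. Our feedback graph is an exclusion pattern of the same kind, but the number of sensors is fixed and no growth rate is assumed.

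The answer involves the minrank of a graph. This quantity was introduced by Haemers \cite{Hae} to bound the Shannon capacity, and it equals the optimal length of a scalar linear index code \cite{BBJK}. To our knowledge, it has not previously been connected with excitation conditions. For a known feedback graph, known excited directions and martingale difference noise, our contributions are as follows.
\begin{itemize}
\item We give a necessary and sufficient condition for consistent estimation with no excitation rate. It covers every directed feedback graph and sensors with partial information. The algorithm proving sufficiency remains consistent when its estimates are fed back to all controllers, provided the noises of different sensors are independent.
\item We obtain a dichotomy for jointly excited networks. Either no rate at all is needed, or no estimator allows $o(\cdot)$ in (\ref{LWcond}) to be replaced by $O(\cdot)$. Thus the optimality asserted in \cite{XZG} extends to all estimators under unrestricted feedback and parameter dimension $m\ge2$. In contrast, a cascade of $m$ fully excited loops needs no logarithm.
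\item For fully excited sensors, a perturbation-stable version of the rank condition gives mean square error $O(1/\lambda)$ once each sensor has information at least $\lambda I_m$. The bound does not involve $r_t$.
\end{itemize}

Section II introduces the model and the algorithm. Section III states the results, Section IV proves them, and Section V concludes.

\section{Problem Formulation}

\subsection{Basic Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and order symmetric matrices by positive semidefiniteness. A subspace $U\subseteq\R^m$ is identified with its orthogonal projector $\Pi_U$. The subspaces of a given dimension then form a compact set, and inclusion is a closed relation. The \emph{first point} of a nonempty compact set is its lexicographic minimum. We set $\diam\emptyset=0$ and $0/0=0$. Constants in pathwise $O(\cdot)$ statements may depend on the path.

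\subsection{Graph Theory}

The sensors $\V=\{1,\dots,n\}$ exchange messages over a connected undirected graph of diameter $D$. A relayed message therefore reaches every sensor within $D$ steps.

A second, unrelated graph on $\V$ is the \emph{feedback graph}. It is directed and may have self-loops. An arc $i\to j$ allows the noise of sensor $i$ to affect the later regressors of sensor $j$, directly or indirectly. The sensors shielded from noise $i$ form the set
$$
X_i=\{j\in\V: i\not\to j\}.
$$

For $\I\subseteq\V$, a real matrix $A=(A_{ji})_{j,i\in\I}$ \emph{fits} $\I$ if
\begin{equation}\label{fit}
A_{ii}=1\ \text{ for all } i,\qquad A_{ji}=0\ \text{ whenever } i\not\to j.
\end{equation}
The \emph{minrank} $\mr(\I)$ is the least rank of such a matrix. We put $\mr(\emptyset)=0$. If some sensor of $\I$ has no self-loop, no matrix fits and $\mr(\I)=\infty$.

\subsection{Observation Model}

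Sensor $i$ observes $\varphi_{k,i}\in\R^m$ and
\begin{equation}\label{model}
y_{k+1,i}=\varphi_{k,i}^{\top}\theta+w_{k+1,i},\qquad k\ge0,
\end{equation}
where $\theta\in\R^m$ is unknown. For $t\ge s$ define
$$
R^s_{t,i}=\sum_{k=s}^{t-1}\varphi_{k,i}\varphi_{k,i}^{\top},\qquad
b^s_{t,i}=\sum_{k=s}^{t-1}\varphi_{k,i}y_{k+1,i}.
$$
We omit the superscript when $s=0$, and set $r_t=e+\sum_i\Tr R_{t,i}$.

Partial information is described by known deterministic subspaces $N_1,\dots,N_n\subseteq\R^m$. Sensor $i$ is guaranteed to excite the directions outside $N_i$:
\begin{equation}\label{exc}
\sum_{k=0}^{\infty}(\varphi_{k,i}^{\top}x)^2=\infty
\quad\text{for all } i\in\V \text{ and } x\notin N_i.
\end{equation}
Directions inside $N_i$ may or may not be excited. A sensor is \emph{fully excited} if $N_i=\{0\}$. By monotonicity and compactness of the unit sphere, (\ref{exc}) then means that $\lambda_{\min}\{R_{t,i}\}\to\infty$. Write
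$$
N_{\J}=\bigcap_{j\in\J}N_j,\qquad N_{\emptyset}=\R^m.
$$
The network is \emph{jointly excited} if $N_{\V}=\{0\}$.

An \emph{estimator} is a sequence of measurable functions of the data of the whole network up to time $t$. It may use the feedback graph and the $N_i$. It does not know the feedback laws or the noise distributions.

\subsection{Distributed Estimation Algorithm}

The algorithm tests the normal equations of sensor $i$ on subspaces determined by the regressors of $X_i$. These subspaces are found by repeatedly discarding the fastest-growing directions. They depend on the infinite future, so the algorithm keeps all candidates compatible with the data seen so far.

Fix a starting time $s$ and a tolerance $L\ge1$, and put
$$
q_{t,i}(U)=1+\Tr(\Pi_U R^s_{t,i}).
$$
A \emph{label} $\alpha$ consists of
\begin{itemize}
\item an integer $K\ge1$, a set $\J\subseteq\V$ and a sensor $i\notin\J$;
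\item an integer $d$ with $1\le d\le\dim N_{\J}$;
\item for each $j\in X_i\setminus\J$, a strictly decreasing list of integers, all at least $d$, beginning with $\dim N_{\J}$.
\end{itemize}
For each $K$, the number of labels is at most a constant $\kappa=\kappa(m,n)$.

Let $\U_t(\alpha)$ be the set of $d$-dimensional subspaces $U\subseteq N_{\J}$ with the following property. For every $j\in X_i\setminus\J$ there is a chain
$$
N_{\J}=W^0\supset W^1\supset\dots\supset W^a\supseteq U
$$
in which $W^0,\dots,W^a$ have the dimensions listed for $j$, and
\begin{equation}\label{chain}
q_{k,j}(W^p)\le K\,q_{k,j}(W^{p-1})^{2/3}
\end{equation}
for $1\le p\le a$ and $s\le k\le t$. The sets $\U_t(\alpha)$ are compact and nonincreasing in $t$, and $\U_s(\alpha)\ne\emptyset$.

A point $x\in\R^m$ \emph{passes the test} $(\alpha,t)$ if $\U_t(\alpha)$ is empty or contains a subspace $U$ such that
\begin{equation}\label{test}
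\|\Pi_U(b^s_{k,i}-R^s_{k,i}x)\|\le KL\,q_{k,i}(U)^{2/3},\quad s\le k\le t.
\end{equation}
Let $C_t(s,L)$ consist of the points $x$ with $\|x\|\le L$ that pass every test $(\alpha,t')$ with $s+K\le t'\le t$. These sets are also compact and nonincreasing in $t$.

\begin{algorithm}
\caption{A distributed confidence set algorithm}
Start with $S_1=0$ and the estimate $\theta_0=0$. In stage $\ell=1,2,\dots$, every sensor does the following.
\begin{algorithmic}[1]
\State Share. For $t\ge S_\ell$, send its pair $(R^{S_\ell}_{t,i},b^{S_\ell}_{t,i})$ to its neighbors and relay the pairs it receives.
\State Test. Find the first $T_\ell\ge S_\ell$ such that
$$\diam C_{T_\ell}(S_\ell,2^\ell)\le2^{-\ell}.$$
\State Update. At time $S_{\ell+1}=T_\ell+D$, replace the estimate by the first point of this set, or by $0$ if it is empty.
\end{algorithmic}
Between updates the estimate $\theta_t$ is held constant.
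\end{algorithm}

\begin{rem}
All sensors hold the same estimate. Each $C_t(s,L)$ is defined by finitely many polynomial inequalities and quantifiers. By the Tarski--Seidenberg theorem \cite{BCR}, its diameter and first point are semialgebraic, hence Borel, functions of the data. The algorithm serves to establish what can be identified, and we make no claim of computational efficiency.
\end{rem}

\section{The Main Results}

\subsection{Some Preliminaries}

The first assumption gives the feedback graph its precise meaning.

\begin{asm}\label{a1}
The regressors and noises are adapted to a filtration $\{\F_k\}$. With
$$
\F_{k,i}=\F_k\vee\sigma\{\varphi_{t,j}:t\ge0,\ j\in X_i\},
$$
we have, a.s. for each $i$,
$$
\E[w_{k+1,i}|\F_{k,i}]=0,\qquad \sup_k\E[w_{k+1,i}^2|\F_{k,i}]<\infty.
$$
\end{asm}

\begin{asm}\label{a2}
Property (\ref{exc}) holds a.s.
\end{asm}

\begin{rem}
When all arcs are present, Assumption \ref{a1} follows from the noise and regressor assumptions of \cite{XZG}. For a general graph, it holds if the noise sequences are independent martingale differences with bounded conditional variances, and $\varphi_{k,j}$ is any function of independent exogenous signals and the past noises of the sensors $i\to j$.
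\end{rem}

\subsection{Theoretical Results}

Our cooperative excitation condition is
\begin{equation}\label{C}
\boxed{\ \mr(\V\setminus\J)\ge\dim N_{\J}\quad\text{for every }\J\subseteq\V.\ }
\end{equation}
In words, the dimension that a group of sensors may miss must not exceed the minrank of the remaining sensors.

\begin{thm}\label{t1}
Suppose that (\ref{C}) holds. For every system (\ref{model}) satisfying Assumptions \ref{a1} and \ref{a2}, Algorithm 1 gives $\theta_t\to\theta$ a.s.
\end{thm}

\begin{thm}\label{t2}
Suppose that (\ref{C}) fails. For every estimator there is a system (\ref{model}) satisfying Assumptions \ref{a1} and \ref{a2}, with i.i.d. $N(0,1)$ noises and a.s. bounded regressors, on which the estimator does not converge to $\theta$ in probability.

If the network is jointly excited, then for any prescribed $c>0$ the system can be chosen so that
\begin{equation}\label{crit}
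\liminf_{t\to\infty}\frac{\lambda_{\min}\{\sum_i R_{t,i}\}}{\log r_t}\ge c\quad\text{a.s.}
\end{equation}
If all sensors are fully excited, it can be chosen so that (\ref{crit}) holds with each $R_{t,i}$ in place of the sum.
\end{thm}

Thus (\ref{C}) is necessary and sufficient. For fully excited sensors only $\J=\emptyset$ imposes a constraint, which gives the following.

\begin{cor}\label{cor}
An estimator that is consistent for all systems satisfying Assumption \ref{a1} and $\lambda_{\min}\{R_{t,i}\}\to\infty$ a.s., $i\in\V$, exists if and only if
$$
m\le\mr(\V).
$$
This holds for both strong consistency and consistency in probability.
\end{cor}

\begin{rem}
Suppose that every sensor is fully excited and has a self-loop.

1) If the feedback graph is transitive, $\mr(\V)$ is the number of its strongly connected components. Indeed, a block diagonal matrix with one all-ones block per component fits $\V$. Conversely, choosing one sensor per component gives a unit triangular submatrix of any fitting matrix. This case covers interconnected plants in which disturbances travel along every path. Unrestricted feedback has threshold $1$. A cascade of $n$ loops has threshold $n$, although all its signals may be dependent.

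2) A directed ring of $n\ge2$ sensors has threshold $n-1$. Deleting a sensor leaves a unit triangular matrix, and the identity minus the cyclic shift has rank $n-1$.

3) Couple each pair of sensors in both directions, independently with probability $1/2$. With probability tending to one, the threshold is of order $n/\log n$ \cite[Theorem 1.4]{Alon}, while a set of mutually uncoupled sensors has only $O(\log n)$ members. The criterion therefore does not reduce to counting independent loops.

4) Deciding whether the minrank over a given field is at most $3$ is NP-hard \cite{Pee}; see also \cite{CH}. Hence deciding whether (\ref{C}) fails is NP-hard already for $m=4$.
\end{rem}

\begin{rem}
Condition (\ref{C}) does not require any fully excited sensor. If there are no self-loops, it reduces to joint excitation, as for deterministic regressors. If all self-loops are present and there are no other cycles, it reads $n-|\J|\ge\dim N_{\J}$ for all $\J$. By the deficiency form of Rado's theorem \cite{Rado}, this says that a basis of $\R^m$ can be formed by taking one vector from $N_i^{\perp}$ at each of $m$ distinct sensors. In such a network each loop can be relied on for just one direction.
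\end{rem}

In distributed adaptive control, the shared estimate carries every noise to every regressor. The next theorem shows that this channel need not be counted in the feedback graph.

\begin{thm}\label{t3}
Let the $n$ noise sequences and a random element $\xi$ be mutually independent. Let each noise be a martingale difference in its own filtration, with a.s. bounded conditional variances. Suppose that
\begin{equation}\label{loop}
\varphi_{k,j}=f_{k,j}\big(\xi,\ (w_{t,i})_{t\le k,\,i\to j},\ \theta_0,\dots,\theta_k\big),
\end{equation}
where the $f_{k,j}$ are measurable and $\theta_t$ is generated by Algorithm 1. If (\ref{C}) holds, then $\theta_t\to\theta$ a.s. on the event (\ref{exc}).
\end{thm}

We finally give a rate under a stronger hypothesis. Assume that all sensors are fully excited. For $\lambda>0$, let $\tau_i$ be the first $t$ with $R_{t,i}\ge\lambda I_m$, and put
$$
G_i=R_{\tau_i,i}/\lambda,\qquad c_i=b_{\tau_i,i}/\lambda.
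$$
Let $\mathcal E_0$ be the standard basis and $\mathcal E_j$ the list of columns of $G_j^{1/2}$. Form every basis of $\R^m$ that can be drawn from $\mathcal E_0$ and the $\mathcal E_j$, $j\in X_i$, and let $\mathcal D_i$ list the vectors of all their dual bases. With $g(q)=q^{1/3}+q^{2/3}$, define the linear LS estimate
\begin{equation}\label{iv}
\widehat\theta(\lambda)=\arg\min_x\sum_{i=1}^n\sum_{u\in\mathcal D_i}
\bigg[\frac{u^{\top}(c_i-G_ix)}{g(u^{\top}G_iu)}\bigg]^2.
\end{equation}
Each sensor can compute it at time $\max_i\tau_i+D$.

\begin{thm}\label{t4}
Let Assumptions \ref{a1} and \ref{a2} hold with all $N_i=\{0\}$ and $\E[w_{k+1,i}^2|\F_{k,i}]\le\sigma^2$. Suppose that, for some $\varepsilon\in(0,1)$, every real $n\times n$ matrix satisfying
\begin{equation}\label{stable}
A_{ii}=1\ \text{ for all } i,\qquad |A_{ji}|\le\varepsilon\ \text{ whenever }i\not\to j
\end{equation}
has rank at least $m$. Then the minimizer in (\ref{iv}) is unique, and
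\begin{equation}\label{mse}
\E\|\widehat\theta(\lambda)-\theta\|^2\le C(m,n,\varepsilon)\,\sigma^2/\lambda.
\end{equation}
Moreover, let $\lambda_t=\min_i\lambda_{\min}\{R_{t-D,i}\}$. For every $\delta>0$, as $t\to\infty$,
\begin{equation}\label{asrate}
\|\widehat\theta(2^{\lfloor\log_2\lambda_t\rfloor})-\theta\|^2
=o\bigg(\frac{(\log\lambda_t)^{1+\delta}}{\lambda_t}\bigg)\quad\text{a.s.}
\end{equation}
\end{thm}

\begin{rem}
The order $\sigma^2/\lambda$ is that of LS with deterministic regressors. The rank hypothesis holds with $\varepsilon=1/(m+1)$ if $m$ sensors are mutually uncoupled, by diagonal dominance. It also holds for $m=2$ on the ring $1\to2\to3\to1$ with self-loops, where every pair is coupled, because a rank-one matrix with unit diagonal has $A_{12}A_{23}A_{31}=1$. It is strictly stronger than (\ref{C}). For the cascade $1\to2$ with self-loops, $\mr(\V)=2$, but $A_{12}=\varepsilon$ and $A_{21}=1/\varepsilon$ give rank one in (\ref{stable}).
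\end{rem}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{t1}}

We begin with a standard maximal inequality.

\begin{lem}\label{l1}
Let $\{\mathcal G_k\}_{k\ge s}$ be a filtration, $a_k$ adapted vectors, and $w_k$ martingale differences with $\E[w_{k+1}^2|\mathcal G_k]\le\sigma^2$. Put
$$
M_t=\sum_{k=s}^{t-1}a_kw_{k+1},\qquad Q_t=\sum_{k=s}^{t-1}\|a_k\|^2.
$$
If $h(q)=(1+q)^{2/3}$ or $h(q)=q^{1/3}+q^{2/3}$, then
$$
\E\Big[\sup_{t\ge s}\|M_t\|^2/h(Q_t)^2\,\Big|\,\mathcal G_s\Big]\le48\sigma^2.
$$
\end{lem}

\begin{IEEEproof}
Both functions are increasing and satisfy $\int_0^\infty h(q)^{-2}dq=3$. Thus $\sum_k\|a_k\|^2/h(Q_{k+1})^2\le3$. Since $Q_{k+1}$ is $\mathcal G_k$-measurable,
$$
Z_t=\sum_{k=s}^{t-1}a_kw_{k+1}/h(Q_{k+1})
$$
is a martingale, and Doob's inequality gives $\E[\sup_t\|Z_t\|^2|\mathcal G_s]\le12\sigma^2$. Summation by parts yields
$$
M_t=h(Q_t)Z_t-\sum_{k=s}^{t-1}[h(Q_{k+1})-h(Q_k)]Z_k.
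$$
Hence $\|M_t\|\le2h(Q_t)\sup_k\|Z_k\|$.
\end{IEEEproof}

The second lemma says that the tests eventually retain the true parameter.

\begin{lem}\label{l2}
Under Assumption \ref{a1}, a.s., for all sufficiently large $\ell$ with $S_\ell<\infty$,
$$
\theta\in C_t(S_\ell,2^\ell)\quad\text{for all }t\ge S_\ell.
$$
\end{lem}

\begin{IEEEproof}
Fix $s$ and a label $\alpha$ with sensor $i$. The intersection of those $\U_t(\alpha)$ that are nonempty is a nonempty random compact set. Its first point $U_\alpha$ is a measurable function of the regressors of $X_i$, so it is $\F_{s,i}$-measurable.

For a positive integer $\sigma$, let $w^\sigma_{k+1,i}$ equal $w_{k+1,i}$ when $\E[w_{k+1,i}^2|\F_{k,i}]\le\sigma^2$, and zero otherwise. Let $B_\sigma(s,L)$ be the event that, for some label $\alpha$ and some $t\ge s$,
$$
\Big\|\Pi_{U_\alpha}\sum_{k=s}^{t-1}\varphi_{k,i}w^\sigma_{k+1,i}\Big\|
>KL\,q_{t,i}(U_\alpha)^{2/3}.
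$$
Apply Lemma \ref{l1} with $a_k=\Pi_{U_\alpha}\varphi_{k,i}$ and $\mathcal G_k=\F_{k,i}$. Markov's inequality and a sum over labels give
\begin{equation}\label{bad}
\Pp(B_\sigma(s,L)|\F_s)\le\sum_{K\ge1}\frac{48\kappa\sigma^2}{K^2L^2}
\le\frac{96\kappa\sigma^2}{L^2}.
\end{equation}
Since $\{S_\ell=s\}\in\F_s$, the probability that $S_\ell<\infty$ and $B_\sigma(S_\ell,2^\ell)$ occurs is at most $96\kappa\sigma^24^{-\ell}$. By the Borel--Cantelli lemma, a.s. for every $\sigma$ this happens for only finitely many $\ell$.

On almost every path, $w^\sigma=w$ for some $\sigma$. For that $\sigma$, outside $B_\sigma(s,L)$, inequality (\ref{test}) holds with $x=\theta$ and $U=U_\alpha$ for all $\alpha$ and $t$. As $U_\alpha$ belongs to every nonempty $\U_t(\alpha)$, the point $\theta$ passes all tests. Finally, $\|\theta\|\le2^\ell$ for large $\ell$.
\end{IEEEproof}

The key step is deterministic. Two points that pass all tests produce a fitting matrix of small rank.

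\begin{lem}\label{l3}
Suppose that (\ref{C}) holds. For any data whose regressors satisfy (\ref{exc}), and any $s$ and $L$, we have $\diam C_t(s,L)\to0$.
\end{lem}

\begin{IEEEproof}
The sets are compact and nested, so it suffices to show that their intersection has at most one point. Suppose that it contains $x\ne x'$. Set
$$
v=x-x',\qquad \J=\{j:v\in N_j\},\qquad \I=\V\setminus\J.
$$
Then $0\ne v\in N_{\J}$, so (\ref{C}) implies $\I\ne\emptyset$. By (\ref{exc}), $v^{\top}R^s_{t,j}v\to\infty$ for each $j\in\I$.

\emph{Step 1: a chain for each sensor.} For $j\in\I$, let $W_j^0=N_{\J}$ and
$$
W_j^{p+1}=\big\{z\in W_j^p: z^{\top}R^s_{t,j}z=O\big(q_{t,j}(W_j^p)^{2/3}\big)\big\}.
$$
These are subspaces, since $(z^{\top}R^s_{t,j}z)^{1/2}$ is a seminorm. Summing over an orthonormal basis gives
\begin{equation}\label{growth}
q_{t,j}(W_j^{p+1})=O\big(q_{t,j}(W_j^p)^{2/3}\big).
\end{equation}
If $v\in W_j^p$, then $q_{t,j}(W_j^p)\to\infty$, and (\ref{growth}) forces $W_j^{p+1}\ne W_j^p$. Hence the chain has a last member containing $v$. Call it $W_j$, and end the chain there. By this choice,
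\begin{equation}\label{fast}
\sup_{t\ge s}\frac{v^{\top}R^s_{t,j}v}{q_{t,j}(W_j)^{2/3}}=\infty.
\end{equation}

\emph{Step 2: the tests recover these chains.} Fix $i\in\I$ and define
$$
U_i=N_{\J}\cap\bigcap_{j\in X_i\setminus\J}W_j.
$$
This subspace contains $v$. Take the label $\alpha$ with this $\J$ and $i$, with $d=\dim U_i$, and with the dimensions of the chains of Step 1. By (\ref{growth}), we can choose $K$ so large that these chains satisfy (\ref{chain}) for all $k\ge s$. We claim that
\begin{equation}\label{single}
\bigcap_{t\ge s}\U_t(\alpha)=\{U_i\}.
\end{equation}

Certainly $U_i$ belongs to the intersection. Let $U$ be any member. By compactness, for each $j\in X_i\setminus\J$ a single chain $(W^p)$ above $U$, with the listed dimensions, satisfies (\ref{chain}) for all $k$. If $W^{p-1}=W_j^{p-1}$, then (\ref{chain}) gives $W^p\subseteq W_j^p$, and equality follows by dimension. By induction the chain is that of Step 1. Thus $U\subseteq U_i$, and $U=U_i$ by dimension. This proves (\ref{single}).

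For all large $t$, the subspaces in $\U_t(\alpha)$ satisfying (\ref{test}) for $x$ form a nonempty compact set. These sets are nested, so by (\ref{single}) they all contain $U_i$. The same holds for $x'$. The triangle inequality and $v\in U_i$ now give
$$
v^{\top}R^s_{t,i}v\le\|v\|\,\|\Pi_{U_i}R^s_{t,i}v\|
\le2KL\|v\|\,q_{t,i}(U_i)^{2/3}
$$
for all $t\ge s$. Since $q_{t,i}$ is monotone under inclusion, comparison with (\ref{fast}) shows that
\begin{equation}\label{notin}
U_i\not\subseteq W_i\qquad\text{for every }i\in\I.
\end{equation}

\emph{Step 3: the fitting matrix.} By (\ref{notin}), choose $u_i\in U_i\setminus W_i$. Then choose $\nu_i\in N_{\J}$ orthogonal to $W_i$ with $\nu_i^{\top}u_i=1$, and set
$$
A_{ji}=\nu_j^{\top}u_i,\qquad i,j\in\I.
$$
The diagonal entries equal one. If $i\not\to j$, then $u_i\in U_i\subseteq W_j$, so $A_{ji}=0$. Thus $A$ fits $\I$. Every $\nu_j$ lies in $N_{\J}\cap v^{\perp}$, because $v\in W_j$. Therefore
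$$
\mr(\I)\le\operatorname{rank}A\le\dim N_{\J}-1,
$$
which contradicts (\ref{C}).
\end{IEEEproof}

\textbf{\emph{Proof of Theorem \ref{t1}}}: By Lemma \ref{l3}, a.s. every stage ends. By Lemma \ref{l2}, for all large $\ell$ the final set of stage $\ell$ contains $\theta$. Its diameter is at most $2^{-\ell}$, so
$$
\|\theta_t-\theta\|\le2^{-\ell},\qquad S_{\ell+1}\le t<S_{\ell+2}.
$$
This proves the theorem.

\subsection{Proof of Theorem \ref{t2}}

Choose $\J$ violating (\ref{C}), and put $\I=\V\setminus\J$ and $\rho=\mr(\I)<\dim N_{\J}$. We construct one system for each unit vector $\theta\in N_{\J}$.

Each sensor $j\in\J$ cycles deterministically through a basis of $N_j^{\perp}$, or uses zero regressors if $N_j=\R^m$. It satisfies (\ref{exc}), and its outputs are pure noise. If $\I=\emptyset$, take i.i.d. $N(0,1)$ noises. The parameters $\theta$ and $-\theta$ then give the same data law, and we are done. This case cannot occur in a jointly excited network.

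Assume from now on that $\I\ne\emptyset$. Factor a fitting matrix of rank $\rho$ as
$$
A_{ji}=\beta_j^{\top}\gamma_i,\qquad \beta_j,\gamma_i\in\R^{\rho}.
$$
As in the example of \cite{LW}, the active regressors will converge to limits that depend on the noise. The factorization keeps all these limits in a space of dimension at most $\rho$ while using only permitted arcs.

\emph{The regressors.} Divide time into turns $\ell=1,2,\dots$, owned cyclically by the sensors of $\I$. Turn $\ell$ consists of consecutive blocks indexed by
$$
P_\ell=\{\ell^2,\ell^2+1,\dots,\ell^2+\ell\},
$$
and block $p$ lasts $4^p$ steps. Below, $p$ and $p'$ range over $\bigcup_\ell P_\ell$, and $i(p)$ is the owner of block $p$. Let $\eta_p$ be i.i.d. $N(0,I_m)$ vectors, and define the $\rho\times m$ matrices
$$
H_p=\frac14\sum_{p'<p}2^{-p'}\gamma_{i(p')}\eta_{p'}^{\top}.
$$
They converge a.s. to a matrix $H_\infty$. Throughout block $p$, its owner uses the regressor
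\begin{equation}\label{nu}
\nu_p=H_p^{\top}\beta_{i(p)}=\frac14\sum_{p'<p}2^{-p'}A_{i(p)i(p')}\eta_{p'}.
\end{equation}
The other sensors of $\I$ use zero. All regressors are therefore a.s. bounded.

\emph{The noises.} Let $B_\ell$ be the upper triangular matrix indexed by $P_\ell$ with entries $2^{p-p'}/4$ for $p'\ge p$. Its row and column sums are at most $1/2$, so $\|B_\ell\|\le1/2$. Let the vectors $(e_p)_{p\in P_\ell}$ be independent across turns, independent of $\eta$, and centered Gaussian with covariance
\begin{equation}\label{cov}
\Sigma_\ell=I-B_\ell B_\ell^{\top}\ge\tfrac34 I.
\end{equation}
For $p\in P_\ell$ set
\begin{equation}\label{wbar}
\bar w_p=e_p+\frac14\sum_{p'\in P_\ell,\ p'\ge p}2^{p-p'}\eta_{p'}^{\top}\theta.
\end{equation}
Since $\|\theta\|=1$, the covariance of $(\bar w_p)_{p\in P_\ell}$ is $\Sigma_\ell+B_\ell B_\ell^{\top}=I$.

The owner's noise vector in block $p$ is $2^{-p}\bar w_p\mathbf 1$ plus an independent standard Gaussian vector in the subspace $\mathbf 1^{\perp}\subset\R^{4^p}$, where $\mathbf 1$ is the all-ones vector. All other noise values are independent $N(0,1)$ variables. Let $Z$ collect these other values and the components in $\mathbf 1^{\perp}$. Then all the $w_{k,i}$ are i.i.d. $N(0,1)$.

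\begin{lem}\label{l4}
These systems satisfy Assumptions \ref{a1} and \ref{a2}. For $i\in\I$,
\begin{equation}\label{logexc}
\liminf_{t\to\infty}\frac{\lambda_{\min}\{R_{t,i}\}}{\log r_t}\ge\frac1{80n\log4}\quad\text{a.s.}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\F_k$ be generated by the noises up to time $k$ and by the $\eta_p$ of the blocks whose last output has been observed by time $k$. The regressors are adapted by (\ref{nu}).

Attach to each sensor its own noises and the $\eta_p$ of the blocks it owns. These $n$ families are independent. If $j\in X_i$, then (\ref{fit}) and (\ref{nu}) show that the regressors of $j$ involve no variable attached to $i$. So it suffices to check that $w_{k+1,i}$ is independent of the variables attached to $i$ that have been revealed by time $k$.

This is immediate outside the blocks owned by $i$. In such a block $p$, the variable $\bar w_p$ is uncorrelated with all earlier $\bar w_{p'}$. By (\ref{wbar}), it is also uncorrelated with all earlier $\eta_{p'}$. All variables are jointly Gaussian. Hence the noise vector of block $p$ is standard Gaussian and independent of everything revealed before the block. Since $\eta_p$ is revealed only at the end of the block, Assumption \ref{a1} follows.

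If $p$ and $p+1$ lie in the same turn, then $\nu_{p+1}-\nu_p=2^{-p}\eta_p/4$. Consequently,
$$
\tfrac1{16}\eta_p\eta_p^{\top}\le2\cdot4^p\nu_p\nu_p^{\top}
+\tfrac12\cdot4^{p+1}\nu_{p+1}\nu_{p+1}^{\top}.
$$
Summing gives $R_{t,i}\ge\frac1{40}\sum\eta_p\eta_p^{\top}$, where the sum is over the non-final blocks of the completed turns of $i$. If $t$ lies in turn $\ell$, there are $(1+o(1))\ell^2/(2|\I|)$ such blocks. Also $r_t=O(t)$, so $\log r_t\le(1+o(1))\ell^2\log4$. The strong law of large numbers proves (\ref{logexc}), and with it Assumption \ref{a2}.
\end{IEEEproof}

Let $\Pp_\theta$ be the law of the entire data sequence. The law of $\omega=(\eta,e,Z)$ does not depend on $\theta$.

\begin{lem}\label{l5}
There is a measurable map $F$, not depending on $\theta$, such that the law $\mathbb Q_\theta$ of $F(\omega,H_\infty\theta)$ has the same null sets as $\Pp_\theta$.
\end{lem}

\begin{IEEEproof}
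Let $\bar y_p$ be $2^{-p}$ times the sum of the owner's outputs in block $p$. The regressor is constant within a block. Thus the data are a fixed measurable function of $(\eta,Z,\bar y)$. By (\ref{nu}) and (\ref{wbar}), for $p\in P_\ell$,
\begin{equation}\label{ybar}
\bar y_p=2^p\nu_p^{\top}\theta+\bar w_p
=2^p\beta_{i(p)}^{\top}H_\infty\theta+e_p-h_p,
\end{equation}
where
$$
h_p=\frac14\sum_{p'\ge(\ell+1)^2}2^{p-p'}A_{i(p)i(p')}\eta_{p'}^{\top}\theta.
$$
The terms from the current turn have cancelled because $A_{ii}=1$. The gap between $P_\ell$ and $P_{\ell+1}$ gives
$$
\sum_{p\in P_\ell}\E h_p^2=O\Big(\sum_{p\in P_\ell}4^{p-(\ell+1)^2}\Big)=O(4^{-\ell}).
$$
Hence $\sum_ph_p^2<\infty$ a.s.

Define $F$ by deleting $h_p$ from (\ref{ybar}) and reconstructing the data by the same fixed function. Given $(\eta,Z)$, the two versions of $\bar y$ are Gaussian with the same block diagonal covariance (\ref{cov}). After whitening, they differ by a square-summable shift. Such a shift preserves the null sets of an i.i.d. standard Gaussian sequence \cite{Kak}. Integrating over $(\eta,Z)$ proves the lemma.
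\end{IEEEproof}

\textbf{\emph{Proof of Theorem \ref{t2}}}: Suppose that an estimator converges to $\theta$ in $\Pp_\theta$-probability for every unit $\theta\in N_{\J}$. By Lemma \ref{l5}, it also does so in $\mathbb Q_\theta$-probability.

Let $\Theta$ be uniform on the unit sphere of $N_{\J}$ and independent of $\omega$. By dominated convergence, the estimator applied to $F(\omega,H_\infty\Theta)$ converges to $\Theta$ in probability. Since $H_\infty$ has $\rho<\dim N_{\J}$ rows, we can measurably choose a unit vector $z=z(\omega)\in N_{\J}$ with $H_\infty z=0$. Put
$$
\Theta'=\Theta-2(z^{\top}\Theta)z.
$$
Reflection preserves the uniform distribution, so $(\omega,\Theta')$ has the same law as $(\omega,\Theta)$. Also $H_\infty\Theta'=H_\infty\Theta$, so both pairs generate the same data. The same sequence of estimates must therefore converge to both $\Theta$ and $\Theta'$. But $\Theta\ne\Theta'$ a.s., a contradiction.

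Replacing each $\varphi_{k,i}$ by $a\varphi_{k,i}$ and $\theta$ by $\theta/a$ preserves this argument and multiplies the bound in (\ref{logexc}) by $a^2$. A large $a$ gives (\ref{crit}). If all sensors are fully excited, then necessarily $\J=\emptyset$, and the bound holds at every sensor.

\subsection{Proof of Theorem \ref{t3}}

Let $\F_k$ be generated by $\xi$ and all noises up to time $k$. Fix $s$. For $k\ge s$, define frozen regressors $\varphi^{(s)}_{k,j}$ by replacing each $\theta_t$, $t>s$, in (\ref{loop}) by $\theta_s$. Define frozen outputs by (\ref{model}), with the same noises. Set
$$
\mathcal G_{k,i}=\F_k\vee\sigma\{w_{t,j}:t\ge1,\ j\ne i\}.
$$
By independence, noise $i$ is a martingale difference for this filtration, with unchanged conditional variances. The sequence $\varphi^{(s)}_{k,i}$ is adapted to it. For $j\in X_i$, all frozen regressors of $j$ are $\mathcal G_{s,i}$-measurable. The proof of (\ref{bad}) therefore applies to the frozen data, with $\mathcal G_{k,i}$ in place of $\F_{k,i}$.

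On $\{S_\ell=s\}$, the estimate equals $\theta_s$ until the next update. Thus the actual and frozen data give the same sets $C_t(s,2^\ell)$ for $t\le T_\ell$. As in Lemma \ref{l2}, a.s. the final set contains $\theta$ in all but finitely many completed stages. On the event (\ref{exc}), Lemma \ref{l3} applied to the actual data shows that every stage is completed. Hence $\theta_t\to\theta$ a.s. on that event.

\subsection{Proof of Theorem \ref{t4}}

Let $\Lambda$ be the matrix with rows $u^{\top}G_i/g(u^{\top}G_iu)$, for $i\in\V$ and $u\in\mathcal D_i$. We bound it from below using a basis of maximal volume, as in Auerbach's lemma and the barycentric spanners of \cite{AK}.

\begin{lem}\label{l6}
Under the rank hypothesis of Theorem \ref{t4}, every unit vector $v$ satisfies
$$
\|\Lambda v\|\ge(2m\Gamma^{2/3})^{-1},\qquad \Gamma=392m^2/\varepsilon^2.
$$
\end{lem}

\begin{IEEEproof}
Give each vector $f$ the weight $\mu_f=(1+|f^{\top}v|)^{-3/2}$, and define the norms
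$$
\|x\|_{(j)}=\max_{f\in\mathcal E_j}\mu_f|f^{\top}x|,\qquad 0\le j\le n.
$$
Then $\|v\|_{(j)}\le1$ and $\|x\|\le3\sqrt m\,\|x\|_{(0)}$. We claim that some sensor $i$ satisfies
\begin{equation}\label{dom}
\varepsilon\|x\|_{(i)}\le\max_{j\in X_i}\|x\|_{(j)}\quad\text{for all }x\perp v,
\end{equation}
where an empty maximum is zero. Otherwise, for each $i$ there is $x_i\perp v$ with $\|x_i\|_{(i)}=1$ and $\|x_i\|_{(j)}<\varepsilon$ for all $j\in X_i$. Choose $\nu_i=\pm\mu_ff$, $f\in\mathcal E_i$, with $\nu_i^{\top}x_i=1$. The matrix $A_{ji}=\nu_j^{\top}x_i$ then satisfies (\ref{stable}) and has rank at most $m-1$, a contradiction.

Fix such an $i$. Among the bases drawn from $\mathcal E_0$ and the $\mathcal E_j$, $j\in X_i$, let $\mathcal B$ maximize $|\det(\mu_ff:f\in\mathcal B)|$. Its dual basis $(u_f)_{f\in\mathcal B}$ is contained in $\mathcal D_i$. By Cramer's rule and maximality, $\mu_{f'}|f'^{\top}u_f|\le\mu_f$ for every available vector $f'$. That is,
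$$
\|u_f\|_{(j)}\le\mu_f,\qquad j\in\{0\}\cup X_i.
$$
In particular, $\|u_f\|\le3\sqrt m\,\mu_f$. Applying (\ref{dom}) to $u_f-(v^{\top}u_f)v$ gives
$$
\|u_f\|_{(i)}\le\frac{(1+3\sqrt m)\mu_f}{\varepsilon}+3\sqrt m\,\mu_f
\le\frac{7\sqrt m\,\mu_f}{\varepsilon}.
$$

Put $a=(v^{\top}G_iv)^{1/2}\ge1$. For $f'\in\mathcal E_i$ we have $|f'^{\top}v|\le a$, so $\mu_{f'}^{-2}\le8a^3$. Therefore
$$
u_f^{\top}G_iu_f=\sum_{f'\in\mathcal E_i}(f'^{\top}u_f)^2\le\Gamma a^3\mu_f^2.
$$
Since $\mu_f\le1$, it follows that
$$
g(u_f^{\top}G_iu_f)\le2\Gamma^{2/3}a^2\mu_f^{2/3}
=\frac{2\Gamma^{2/3}a^2}{1+|f^{\top}v|}.
$$
Finally, the expansion $v=\sum_{f\in\mathcal B}(f^{\top}v)u_f$ yields
$$
a^2=\sum_{f\in\mathcal B}(f^{\top}v)\,u_f^{\top}G_iv\le2m\Gamma^{2/3}a^2\|\Lambda v\|.
$$
Dividing by $a^2$ completes the proof.
\end{IEEEproof}

\textbf{\emph{Proof of Theorem \ref{t4}}}: Lemma \ref{l6} gives uniqueness. Write $\Psi(x)$ for the criterion in (\ref{iv}). Orthogonality of the LS residual gives $\|\Lambda(\widehat\theta(\lambda)-\theta)\|^2\le\Psi(\theta)$, so
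$$
\|\widehat\theta(\lambda)-\theta\|^2\le4m^2\Gamma^{4/3}\Psi(\theta).
$$

Index $\mathcal D_i$ by the selections of $m$ available vectors and a position within the selection, putting $u=0$ when the selection is not a basis. There are at most $m\binom{m(n+1)}{m}$ indices. Each $u$ is a function of the regressors of $X_i$, hence $\F_{0,i}$-measurable. With $a_k=u^{\top}\varphi_{k,i}/\sqrt\lambda$,
$$
u^{\top}(c_i-G_i\theta)=\frac1{\sqrt\lambda}\sum_{k<\tau_i}a_kw_{k+1,i},\qquad
u^{\top}G_iu=\sum_{k<\tau_i}a_k^2.
$$
By Lemma \ref{l1}, each term of $\Psi(\theta)$ has expectation at most $48\sigma^2/\lambda$. This proves (\ref{mse}).

It follows that $\sum_{\ell\ge1}2^\ell\ell^{-1-\delta}\|\widehat\theta(2^\ell)-\theta\|^2$ has finite expectation. Its terms therefore tend to zero a.s., which is (\ref{asrate}).

\section{Concluding remarks}

For a known feedback graph and known excited directions, the minrank condition (\ref{C}) decides whether divergence of information suffices for consistent estimation under unknown feedback laws. When it holds, no growth rate is required. When it fails in a jointly excited network, the logarithm in the cooperative condition of Xie, Zhang and Guo is unavoidable for every estimator.

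Several questions remain open. We have proved a rate only under the stronger hypotheses of Theorem \ref{t4}, and its constant grows exponentially with the dimension. Both estimators relay the statistics of individual sensors, so it is natural to ask whether a recursion as simple as diffusion LS can work under (\ref{C}). It would also be useful to know what can be achieved when the feedback graph or the excited directions must themselves be learned.

\end{document}
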